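# A Coupon Collector Law for the Time to Meet All Walkers in Quantized Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized consensus, the values held by $N$ nodes travel as random walkers that trade places when an edge is activated. Shang, Cuff, Hui and Kulkarni bounded the expected time $CT$ for one walker to meet all the others by $O(\log N)$ worst-case meeting times. We ask what this time actually is. Let $\bar M$ be the mean meeting time of a random pair and $t_{\rm rel}$ the relaxation time of one walker. We prove that on every connected network
$$CT=\bar M\ln N+O\Big(\bar M+\sqrt{t_{\rm rel}(\bar M+t_{\rm rel})}\,\ln N\Big).$$
Thus $CT\sim\bar M\ln N$ whenever $t_{\rm rel}/\bar M\to0$, however slowly. If $t_{\rm rel}\ln^2N=o(\bar M)$, the fluctuations from a uniformly random start are Gumbel. When arbitrary symmetric activation rates are allowed, the square-root term cannot be improved. The asymptotic law needs some hypothesis, since on a path the logarithm is absent.

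## I. Introduction

The quantized consensus algorithm of Kashyap, Başar and Srikant [2] averages integers through pairwise exchanges. Shang et al. [1] analyzed it by following the values as biased random walkers. The logarithm in their $O(N^3\log N)$ bound enters through one quantity, the expected time $CT(\mathcal G)$ for a given walker to meet every other walker. The same quantity appears in binary voting [3], [4], where a last strong opinion must reach all the wrong weak ones. Lemma 5 of [1] bounds $CT(\mathcal G)$ from above by a union bound and leaves its true size undetermined.

If the $N-1$ meetings were independent, a coupon collector calculation would give $\bar M\ln N$. However, they all depend on a single trajectory. On a path, a walker that visits both ends has met everybody, and the calculation is wrong by a factor of order $\log N$.

The coupon collector value was proposed as an approximation in a related lattice model [5]. It was proved by Cooper, Frieze and Radzik [6] for at most $N^\varepsilon$ independent walkers on a random regular graph. Haslegrave and Keevash [7] treat a linear number of particles on regular expanders, up to constant factors. Draief and Vojnović [4] give a spectral upper bound on general graphs. For coalescing walks, conditions comparing mixing and meeting times appear in [8], [9], and the bound in [9] also contains a geometric mean of the two. We know of no earlier result giving the leading constant of $CT$ on general networks.

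We prove the following.

- We estimate $CT(\mathcal G)$ on every connected network, with no assumption on degrees or symmetry. The estimate gives the exact constant, and concentration from a random start, whenever $t_{\rm rel}=o(\bar M)$.
- From a uniformly random start, the limit law is Gumbel when $t_{\rm rel}\ln^2N=o(\bar M)$.
- The square-root error is attained for general activation rates. With the clocks of [1], the order $N^3\log N$ ticks is attained by $CT$ on an explicit graph.

The main difficulty is the lower bound. If $\bar M/t_{\rm rel}$ grows slowly, the walker may have rare stretches in which it meets almost everybody. We show that enough walkers escape even then, using estimates for small powers of solutions of the heat equation in the manner of Moser [10].

Section II states the problem. Section III contains the results, proofs and examples. Section IV concludes.

## II. Problem Statement

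Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ nodes. Each edge $\{x,y\}$ is activated by an independent Poisson process of rate $c_{xy}>0$, and $c_{xy}=0$ for all other pairs. The *standard clocks* of [1] correspond to
$$c_{xy}=1/\deg(x)+1/\deg(y).$$
Unless stated otherwise, the rates are arbitrary. We use continuous time. With standard clocks, multiplying an expected time by $N$ gives the expected number of ticks.

Every node holds one walker. When an edge is activated, the two walkers at its ends *meet* and trade places. A single walker has transition matrix $P_t=e^{-tL}$, where
$$Lf(x)=\sum_yc_{xy}\big(f(x)-f(y)\big).$$
The relaxation time $t_{\rm rel}$ is the reciprocal of the smallest positive eigenvalue of $L$.

**Definition 1 (Mean Meeting Time).** $\bar M$ is the expected time until two walkers first meet, when they start from a uniformly random pair of distinct nodes.

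**Definition 2 (Time to Meet All Walkers).** Tag one walker, and let $\tau$ be the first time by which it has met all the others. As in [1], $CT(\mathcal G)=\max_v\mathbf E_v\tau$, where $v$ is the starting node of the tagged walker.

## III. Analysis of the Time to Meet All Walkers

The letter $C$ denotes universal constants, which may change from line to line.

**Theorem 1.** *For any connected network, put $\Delta=\bar M+\sqrt{t_{\rm rel}(\bar M+t_{\rm rel})}\,\ln N$. Then*
$$|CT(\mathcal G)-\bar M\ln N|\le C\Delta .$$
*If the tagged walker starts at a uniformly random node, then also $\mathbf E|\tau-\bar M\ln N|\le C\Delta$.*

**Theorem 2.** *Consider connected networks with $N\to\infty$ and $t_{\rm rel}\ln^2N/\bar M\to0$. If the tagged walker starts at a uniformly random node, then for every real $y$,*
$$\Pr\big(\tau\le\bar M(\ln N+y)\big)\to\exp(-e^{-y}).$$

### A. Definitions and Notation

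Until Section III-F we rescale time so that $t_{\rm rel}=1$. Let $X$ be the path of the tagged walker. Unless a starting node is shown, $X$ is stationary and defined at all real times. Write
$$\langle f\rangle=\frac1N\sum_xf(x),\qquad\|f\|^2=\langle f^2\rangle,\qquad\mathcal D(f)=\frac1N\sum_{\{x,y\}}c_{xy}\big(f(x)-f(y)\big)^2 .$$
Then
$$\|f-\langle f\rangle\|^2\le\mathcal D(f),\qquad\|P_tf-\langle f\rangle\|\le e^{-t}\|f\|.\tag{1}$$
Hence functionals of $X$ on time intervals at distance $t$ have correlation at most $e^{-t}$. In particular, if $n\ge1$ and $F_j$ is a fixed functional of the path on $[(j-2)n,jn]$, then
$$\operatorname{Var}(F_1+\dots+F_J)\le CJ\,\mathbf EF_1^2.\tag{2}$$
A *profile* is a function $\mathcal V\to[0,1]$.

**Definition 3 (Survival Operators).** Given $X$, evolve a function $f$ from time $a$ as follows. Set its value at $X_a$ to zero, and at each jump of $X$ set its value at the new position to zero. Between jumps, keep $f_t(X_t)=0$, and for $y\ne X_t$ let
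$$\dot f_t(y)=\sum_{z\ne X_t}c_{yz}\big(f_t(z)-f_t(y)\big).$$
The result at time $b$ is $S_{a,b}f$. Define $T_{a,b}f$ in the same way, with the term $z=X_t$ included in the sum.

Given $X$, the edges not incident to its current position are activated as independent Poisson processes. So $S$ describes the walkers not yet met. Their conditional expected number at time $t$ is $NZ_t$, where
$$Z_t=\langle S_{0,t}1\rangle .$$
The operator $T$ describes a walk independent of $X$, killed when it *collides* with $X$, that is, when the two share a node.

Both families compose over adjacent intervals and have row and column sums at most one. Entrywise,
$$0\le T_{a,b}\le S_{a,b},\qquad K_{a,b}:=P_{b-a}-T_{a,b}\ge0 .$$
Put $p[a,b]=1-\langle T_{a,b}1\rangle$ and $\tilde p[a,b]=1-\langle S_{a,b}1\rangle\le p[a,b]$. For every profile $f$,
$$\langle T_{a,b}f\rangle\ge\langle f\rangle-p[a,b],\qquad\langle S_{a,b}f\rangle\ge\langle f\rangle-\tilde p[a,b].\tag{3}$$
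The number $p[a,b]$ is the probability, given $X$, that an independent stationary walk collides with $X$ during $[a,b]$. It is monotone and subadditive in the interval. As a function of $b$, it starts at $1/N$, is right-continuous, and has jumps of size at most $1/N$.

### B. Meetings with a Few Walkers

**Lemma 1.** $\Pr(\tau\le t\mid X)\le\exp(-NZ_t)$.

*Proof.* A random set $U\subseteq\mathcal V$ is *strongly Rayleigh* if $\mathbf E\prod_{x\in U}z_x\neq0$ whenever all $z_x$ have positive imaginary part. By [11], symmetric exclusion dynamics preserves this property. So does deleting a given node from $U$, which sets one variable equal to $1$. Moreover, the size of such a set is distributed as a sum of independent Bernoulli variables.

Given $X$, the set of positions of unmet walkers arises from a deterministic set by these two operations. Its size is therefore such a sum, with mean $NZ_t$, and it vanishes with probability at most $e^{-NZ_t}$. ∎

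Let $\mu$ be the smallest eigenvalue of minus the generator of an ordered pair of walkers, killed when they meet. The next lemma is a version of the exponential approximation of Aldous and Brown [12].

**Lemma 2.** *We have $1/\mu-2\le\bar M\le1/\mu$ and $1/N\le2\mu$. For $t\ge0$,*
$$\mathbf EZ_t\le e^{-\mu t},\qquad\mathbf E\tilde p[0,t]\le\mu(t+2),\qquad\mathbf Ep[0,t]\le2\mu(t+1),$$
$$\mathbf E\langle K_{t,2t}K_{0,t}1\rangle\le4\mu^2t^2+4\mu .$$

*Proof.* Give $\mathcal V^2$ the uniform measure, and let $\psi$ vanish on the diagonal. The killed pair has quadratic form $A(\psi)+B(\psi)$. Here $A$ collects the moves between off-diagonal states, and $B(\psi)=N^{-2}\sum_{x\ne y}c_{xy}\psi(x,y)^2$. Two independent walks have Dirichlet form $A+2B$. Killed on collision, they therefore have a smallest eigenvalue $\mu'\le2\mu$.

A unit minimizer $\psi$ of either form satisfies $A+2B\le2\mu$. The product chain has spectral gap $1$, so the squared mean of $\psi$ is at least $1-2\mu$. With $g(t)=1-\mathbf Ep[0,t]$, the spectral expansions give
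$$(1-2\mu)e^{-\mu t}\le\mathbf EZ_t\le\tfrac{N-1}Ne^{-\mu t},\qquad(1-2\mu)e^{-\mu't}\le g(t)\le e^{-\mu't}.$$
Since $\int_0^\infty\mathbf EZ_t\,dt=\frac{N-1}N\bar M$, all assertions but the last follow. The last expectation is the probability of a collision in both $[0,t]$ and $[t,2t]$. It equals
$$1-2g(t)+g(2t)\le(1-e^{-\mu't})^2+4\mu .\qquad∎$$

A three-walker estimate in the spirit of the next lemma is used in [8].

**Lemma 3.** *For $t\ge1$ and integers $k,n\ge1$,*
$$\mathbf Ep[0,t]^k\le C_k(\mu t)^{(k+1)/2},\qquad\mathbf Ep[0,n]^2\le C(n^2\mu^2+n\mu^{3/2}),$$
*where $C_k$ depends only on $k$.*

*Proof.* The moment $u_k(t)=\mathbf Ep[0,t]^k$ is the probability that $X$ collides with each of $k$ independent stationary walks during $[0,t]$. Let $\varphi(x)=\mathbf E_xp[0,t]^k$, and let $\sigma$ be the first collision time with one further stationary walk $X'$. Choosing which walk is hit first gives
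$$u_{k+1}(t)\le(k+1)\,\mathbf E[\varphi(X_\sigma);\,\sigma\le t].$$
By the strong Markov property, a stationary walk visits $\{\varphi>\eta\}$ during $[0,t]$ with probability at most $u_k(2t)/\eta$. A collision in that set requires both $X$ and $X'$ to visit it, and they are independent. Hence
$$u_{k+1}(t)\le(k+1)\int_0^\infty\min\Big\{u_1(t),\frac{u_k(2t)^2}{\eta^2}\Big\}d\eta=2(k+1)\,u_k(2t)\sqrt{u_1(t)} .$$
As $u_1(t)\le4\mu t$, induction gives the first bound. The second follows from $p[0,n]\le\sum_{j=1}^np[j-1,j]$ and (2). ∎

### C. Escaping from the Tagged Walker

We measure a profile by $\langle f^q\rangle$ for small $q$. Roughly, this counts the nodes that an unmet walker can reach with probability at least $e^{-1/q}$. We begin with three estimates that hold for every path $X$.

**Lemma 4.** *Let $0<q\le1/2$, let $f$ be a profile, and put $f_t=T_{a,t}f$.*

*(a) $\langle f_b^q\rangle\ge\langle f^q\rangle-p[a,b]$.*

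*(b) If $\chi$ is a profile with $\chi(X_t)=0$ for all $t\in[a,b]$, then*
$$\langle\chi^2f_b^q\rangle\ge\langle\chi^2f^q\rangle-2q(b-a)\mathcal D(\chi).$$

*(c) Let $b'\ge b$ and $h_t=T_{t,b'}^\top1$. Then*
$$\int_a^{b'}\mathcal D(h_t)\,dt\le p[a,b'],\qquad\int_a^b\mathcal D(h_tf_t^{q/2})\,dt\le q+2\int_a^b\mathcal D(h_t)\,dt .$$

*Proof.* (a) Concavity gives $(Tf)^q\ge T(f^q)$. Now apply (3).

Between jumps of $X$, the function $f_t$ is either positive or identically zero on each component of $\mathcal G-X_t$. Zero components contribute nothing to the derivatives below. We abbreviate $f_t(y)$ to $f_y$, and similarly for $h$ and $\chi$.

(b) Jumps of $X$ do not change $\langle\chi^2f_t^q\rangle$. An edge with $r=f_y/f_z\in(0,1)$ contributes to its derivative the amount
$$\frac{q\,c_{yz}}N\,f_z^q\,(1-r)\big(\chi_y^2r^{q-1}-\chi_z^2\big).$$
Put $\vartheta=r^{1-q}$. Then $\chi_z^2\le\chi_y^2/\vartheta+(\chi_z-\chi_y)^2/(1-\vartheta)$ and $1-\vartheta\ge(1-r)/2$. So the contribution is at least $-2qc_{yz}(\chi_z-\chi_y)^2/N$. An edge with $y=X_t$ contributes $-qc_{yz}\chi_z^2f_z^q/N$, which obeys the same bound because $\chi_y=0$. Sum over edges and integrate.

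(c) Between jumps, $h_t(X_t)=0$ and $\dot h_t=Lh_t$ off $X_t$. Thus $\langle h_t^2\rangle$ has derivative $2\mathcal D(h_t)$. It jumps only upward and stays in $[1-2p[a,b'],1]$. This proves the first bound.

When $X$ jumps, $h_tf_t^q$ vanishes at both nodes involved, both before and after the jump. So $\langle h_tf_t^q\rangle\in[0,1]$ is continuous. Its derivative is
$$\frac1N\sum_{y:\,f_y>0}h_y\sum_zc_{yz}\big[f_y^q+qf_y^{q-1}(f_z-f_y)-f_z^q\big].$$
Each bracket is nonnegative by concavity. On an edge with $f_y,f_z>0$, the two brackets add up to
$$q(f_y^{q-1}-f_z^{q-1})(f_z-f_y)\ge\frac2q\big(f_z^{q/2}-f_y^{q/2}\big)^2,$$
by Cauchy–Schwarz applied to $\int_{f_y}^{f_z}v^{q/2-1}dv$. Therefore
$$\int_a^b\frac1N\sum_{\{y,z\}}c_{yz}\min(h_y,h_z)\big(f_z^{q/2}-f_y^{q/2}\big)^2dt\le\frac q2 .$$
Finally, for $g=f^{q/2}$ we have $|h_zg_z-h_yg_y|\le\min(h_y,h_z)|g_z-g_y|+|h_z-h_y|$. Square, sum and integrate. ∎

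Fix $\varepsilon=1/400$ and $\delta=\varepsilon/1000$. For the rest of this subsection and the next, assume $\mu\le\mu_0$, where $\mu_0$ is a sufficiently small universal constant. Let $s=1/m$ for a positive integer $m$, and let $0<q\le\delta s$. Define the *boost* of a profile by
$$\Theta f=\min(1,16^{1/q}f).$$

**Definition 4 (Open Interval).** The interval $[a,a+s]$ is *open* if every profile $f$ with $\langle f^q\rangle\ge1/2$ satisfies $\langle(\Theta T_{a,a+s}f)^q\rangle\ge1-\varepsilon$.

This depends only on the path during the interval. In an open interval, the unmet walkers can spread back over almost the whole network.

**Lemma 5.** $\Pr([0,s]\text{ is not open})\le8\mu/\delta$.

*Proof.* Let $h_t=T_{t,1}^\top1$, and let $I=[a,a+s]$ be one of the $m$ equal subintervals of $[0,1]$. We claim that $I$ is open if
$$p[0,1]\le\delta\quad\text{and}\quad\int_I\mathcal D(h_t)\,dt\le\delta s.\tag{4}$$
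Take a profile with $\langle f^q\rangle\ge1/2$. By Lemma 4(c), there is $t\in I$ for which $g=h_tf_t^{q/2}$ has $\mathcal D(g)\le3\delta$. By Lemma 4(a),
$$\langle g\rangle\ge\langle f_t^q\rangle-\langle1-h_t\rangle\ge\tfrac12-2\delta\ge\tfrac38 .$$
By (1) and Chebyshev's inequality, $g\ge1/4$ outside a fraction $192\delta$ of the nodes. Wherever $g\ge1/4$ we have $\Theta f_t=1$. Since $\Theta T_{t,a+s}f_t\ge T_{t,a+s}\Theta f_t$, Lemma 4(a) gives $\langle(\Theta f_{a+s})^q\rangle\ge1-193\delta$. This proves the claim.

Now choose $I$ uniformly at random. By Lemmas 2 and 4(c) and Markov's inequality, each condition in (4) fails with probability at most $4\mu/\delta$. Stationarity finishes the proof. ∎

The bound in Lemma 5 does not improve as $s\to0$. The next lemma obtains one that does, outside a set of nodes that the unmet walkers can avoid.

Let $\rho_a=\inf\{b\ge a:p[a,b]\ge\varepsilon\}$. This is an almost surely finite stopping time, nondecreasing in $a$, and $p[a,\rho_a]\le\varepsilon+1/N\le2\varepsilon$. Say that time $a$ *fails* if $[a,\rho_a]$ contains no open interval of length $s$. Put
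$$W_0=\{x:{\Pr}_x(\rho_0\le1)\le\tfrac12\},\qquad W=\{x\in W_0:{\Pr}_x(0\text{ fails})\le\sqrt s\}.$$

**Lemma 6.** *There is a universal $m_0$ such that, for $m\ge m_0$, some profile $\chi$ vanishing off $W$ satisfies $\langle\chi^2\rangle\ge1-\varepsilon$ and $\mathcal D(\chi)\le1/s$.*

*Proof.* Let $\chi(x)$ be the probability that a walk from $x$ stays in $W$ throughout $[0,s]$. The spectral expansion of the walk killed outside $W$ gives $\mathcal D(\chi)\le\sup_{\nu\ge0}\nu e^{-2s\nu}\le1/s$. It suffices to show that $X$ visits $\mathcal V\setminus W$ during $[0,s]$ with probability at most $\varepsilon/2$.

By the strong Markov property, $X$ visits $\mathcal V\setminus W_0$ during $[0,1]$ with probability at most $2\Pr(p[0,2]\ge\varepsilon)\le12\mu/\varepsilon$.

Let $O_j$ be the event that $[(j-1)s,js]$ is open and $X_{js}\in W_0$. Let $A_j$ be the event that $O_j$ holds and some time in $[js,(j+1)s]$ fails. Again by the strong Markov property,
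$$\sqrt s\,\Pr\big(O_0,\ X\text{ visits }W_0\setminus W\text{ during }[0,s]\big)\le\Pr(A_0).\tag{5}$$

Suppose $A_j$ and $A_k$ both hold, with $k\ge j+2$, and let $a\in[js,(j+1)s]$ fail. The open interval $[(k-1)s,ks]$ is not contained in $[a,\rho_a]$, so $\rho_{js}\le\rho_a<ks$. Thus the even $j\in[0,m)$ for which $A_j$ holds give disjoint intervals $[js,\rho_{js}]$. Each begins in $[0,1]$, at a time when $X\in W_0$.

Let $\sigma_1$ be the first time $\ge0$ at which $X\in W_0$, and $\sigma_{i+1}$ the first such time $\ge\rho_{\sigma_i}$. By monotonicity of $\rho$, the $i$th disjoint interval begins no earlier than $\sigma_i$. By the definition of $W_0$, $\Pr(\sigma_{i+1}\le1)\le\frac12\Pr(\sigma_i\le1)$. So the expected number of these intervals is at most $2$, and stationarity gives $\Pr(A_0)\le4s$.

By (5) and Lemma 5, the probability we need is at most $12\mu/\varepsilon+8\mu/\delta+4\sqrt s$. This is at most $\varepsilon/2$ for suitable $\mu_0$ and $m_0$. ∎

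Let $\Lambda[a,b]\in[0,\infty]$ be the least $\ell$ with the following property: for every profile $f$ with $\langle f\rangle\ge3/4$, we have $T_{a,b}f\ge e^{-\ell}$ on at least $N/4$ nodes.

**Lemma 7.** *For $t\ge1$, $\mathbf E\,\Lambda[0,t]^4\le Ct^9$.*

*Proof.* Fix $m\ge m_0$, and take $s=1/m$ and $q=\delta s/t$. Let $\sigma_1$ be the first time $\ge0$ at which $X\in W$, and $\sigma_{i+1}$ the first such time $\ge\rho_{\sigma_i}$. Call the intervals $[\sigma_i,\rho_{\sigma_i}]$ *rounds*, and the gaps before and between them *waits*. Round $i$ fails if time $\sigma_i$ fails.

Given the past, each round lasts longer than $1$ with probability at least $1/2$, and fails with probability at most $\sqrt s$. The expected number of rounds beginning in $[0,t]$ is therefore at most $2(t+1)\le4t$. So, outside an event of probability $4ts^{10}$, no string of 20 consecutive failing rounds begins in $[0,t]$. Assume this from now on.

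Take a profile with $\langle f\rangle\ge3/4$ and evolve it by $T$ up to time $t$. In each round that does not fail, choose one open interval and apply $\Theta$ at its end. We track the mean of the $q$th power of the current profile, which starts at $3/4$ or more.

- During any part of a round, it drops by at most $2\varepsilon$, by Lemma 4(a).
- During a wait, $X\notin W$. By Lemmas 4(b) and 6, it drops by at most $\varepsilon+2qt/s\le2\varepsilon$. The jump that ends a wait is counted in the following round.

A stretch of $[0,t]$ without a boost meets at most 21 rounds and 20 waits. The drop over such a stretch is at most $82\varepsilon<1/4$. By induction, the tracked quantity never falls below $1/2$, and each boost restores it to at least $1-\varepsilon\ge3/4$.

At time $t$, the current profile is therefore at least $4^{-1/q}$ on a third of the nodes. There were at most $t/s$ boosts, and each multiplied values by at most $16^{1/q}$. Hence $\Lambda[0,t]\le(t/s+1)q^{-1}\ln16\le Ct^2m^2$. We have shown that
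$$\Pr\big(\Lambda[0,t]>Ct^2m^2\big)\le4t\,m^{-10}\qquad(m\ge m_0).$$
Summing over $m$ gives the moment bound. ∎

### D. Survival over Long Times

We now show that $Z_t$ is rarely much smaller than its mean. Put $\xi=\sqrt\mu\,\ln N$.

**Lemma 8.** *If $\mu\le\mu_0$ and $0\le t\le2\mu^{-1}\ln N$, then*
$$\big\|(-\ln Z_t-\mu t)_+\big\|_{L^2}\le C\big(\xi+\sqrt\xi\big).$$

*Proof.* Let $n=\lceil\mu^{-1/2}\rceil$, $\theta=e^{-n}\le1/100$ and $J=\lfloor t/n\rfloor+1$. For the block $[(j-1)n,jn]$, write $S_j,T_j,K_j,p_j,\tilde p_j$ for the corresponding objects, and put $\kappa_j=\langle K_jK_{j-1}1\rangle\le p_j$. Call the block *good* if $p_j\le1/100$, and *bad* otherwise. Starting from $f_0=1$, we define a profile of mean at least $1/4$ after each good block, and after each maximal run of bad blocks in $\{1,\dots,J\}$.

*Good blocks.* Let $f=f_{j-1}$ and $a=\langle f\rangle\ge1/4$. Set
$$f_j=\min(1,S_jf/a),\qquad d_j=1-\langle f_j\rangle .$$
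Since $S_jf\ge T_jf\ge P_nf-K_j1$, we have pointwise
$$a(1-f_j)\le|P_nf-a|+K_j1 .\tag{6}$$
By (1), $d_j\le4(\theta+p_j)\le1/4$.

In the other direction, $S_jf\le1-T_j(1-f)=P_nf+K_j(1-f)$. Also $a\langle f_j\rangle=\langle S_jf\rangle-\langle(S_jf-a)_+\rangle$. Together with (3), these give
$$a\,d_j\le\tilde p_j+\theta+\langle K_j(1-f)\rangle.\tag{7}$$

Suppose $j\ge2$ and block $j-1$ is also good. Then (6) for that block gives
$$\langle K_j(1-f)\rangle\le4(\theta+\kappa_j),\qquad1/a\le1+8(\theta+p_{j-1}).$$
Using (7) and $-\ln(1-d_j)\le d_j+d_j^2$, we obtain
$$-\ln\langle f_j\rangle\le F_j:=\tilde p_j+C\big(p_j^2+p_{j-1}^2+\kappa_j+\theta\big).\tag{8}$$
This also holds for a good first block, where $d_1=\tilde p_1$.

*Bad runs.* The profile $f$ entering a maximal bad run has mean at least $3/4$. Let $T$ and $\Lambda$ refer to the time interval of the run. We take the outgoing profile to be the indicator of $\{Tf\ge e^{-\Lambda}\}$, whose mean is at least $1/4$.

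*Combining the blocks.* On a good block, $S_jf_{j-1}\ge\langle f_{j-1}\rangle f_j$. On a bad run, the evolved profile is at least $e^{-\Lambda}$ times the outgoing one. So $Z_{Jn}$ is at least the product of all the factors $e^{-\Lambda}$ and the means of all the profiles. We charge to each bad run the mean of its outgoing profile and that of the next profile. By (8),
$$-\ln Z_t\le-\ln Z_{Jn}\le\sum_{j=1}^JF_j+\sum_{\text{bad runs}}(\Lambda+3).\tag{9}$$

By Lemmas 2 and 3 and the choice of $n$, each of $\mathbf Ep_j^2$, $\mathbf E\kappa_j$ and $\theta$ is at most $C\mu$. Hence $\mathbf EF_j\le\mu n+C\mu$. Also $F_j\le C(p_j+p_{j-1}+\theta)$, so $\mathbf EF_j^2\le C\mu$. By (2),
$$\Big\|\Big(\sum_{j\le J}F_j-\mu Jn\Big)_+\Big\|_{L^2}\le C\big(J\mu+\sqrt{J\mu}\big).\tag{10}$$

It remains to bound the last sum in (9). By Lemma 3 with $k=79$, a block is bad with probability $\beta\le C\mu^{20}$. Let $B(x,y)=\Pr_x(\text{block 1 is bad},\,X_n=y)$. Then $0\le B\le P_n$ entrywise, so $B$ has operator norm at most one. By (1),
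$$\|P_{n/2}BP_{n/2}\|\le\beta+2e^{-n/2}\le C\mu^{20}.$$
Looking at every second block, we see that $l$ given consecutive blocks are all bad with probability at most $(C\mu^{20})^{l/2}$.

Now sum over the first block and the length of a run. By Hölder's inequality and Lemma 7, the last sum in (9) has $L^2$ norm at most
$$J\sum_{l\ge1}C\,l^3n^3\,(C\mu^{20})^{l/8}\le CJ\mu .$$
Finally, $J\mu\le C\xi$ and $\mu(Jn-t)\le\mu n\le C\xi$. With (9) and (10), this proves the lemma. ∎

### E. The Coupon Collector Law

*Proof of Theorem 1.* Let $Y=\mu\tau-\ln N$, with a uniform start. By Lemma 2, $\Pr(\tau>t)\le N\,\mathbf EZ_t\le Ne^{-\mu t}$. Thus
$$\Pr(Y>y)\le e^{-y}.\tag{11}$$

Suppose $\mu\le\mu_0$. For $0<y\le\ln N$, apply Lemmas 1 and 8 at $t=(\ln N-y)/\mu$, and split according to whether $-\ln Z_t-\mu t$ exceeds $y/2$. This gives
$$\Pr(Y\le-y)\le\exp(-e^{y/2})+C(\xi+\sqrt\xi)^2/y^2 .\tag{12}$$
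Since $Y\ge-\ln N$, integration yields $\mathbf E|Y|\le C(1+\xi)$. If $\mu>\mu_0$, the same bound follows from (11) and $Y\ge-\ln N$ alone.

Divide by $\mu$ and use $\bar M\le1/\mu\le\bar M+2$. We obtain $\mathbf E|\tau-\bar M\ln N|\le C\Delta$. As $CT(\mathcal G)\ge\mathbf E\tau$, this also gives the lower bound on $CT(\mathcal G)$.

For the upper bound, start from any node $v$. By (1), $P_{\ln N}(v,x)\le2/N$ for every $x$. Ignoring the meetings before time $\ln N$, we get $\Pr_v(\tau>\ln N+t)\le2Ne^{-\mu t}$. Therefore
$$CT(\mathcal G)\le\ln N+(\ln N+2)/\mu\le\bar M\ln N+C\Delta .\qquad∎$$

*Proof of Theorem 2.* The hypothesis gives $\xi\to0$. Lemmas 1 and 8 at $t=(\ln N+y)/\mu$ show that, for each fixed $y$,
$$\limsup\Pr(Y\le y)\le\exp(-e^{-y}).\tag{13}$$

We bound the mean from above by Matthews' method [13]. Let $M^*$ be the largest expected meeting time of a pair. List the untagged walkers in an independent random order. The $k$th is the last of the first $k$ to be met with probability $1/k$, so $\mathbf E\tau\le M^*\sum_{k<N}1/k$.

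By [14], the process of all walkers has the same spectral gap as one walker. So at time $4\ln N$, the law of any pair is at most $1+N^{-2}$ times the uniform law. Hence $M^*\le4\ln N+(1+N^{-2})\bar M$. Since $\mu\bar M\le1$ and $\mu\ln^2N\to0$, we get $\limsup\mathbf EY\le\gamma$, where $\gamma$ is Euler's constant.

By (11) and (12), the variables $Y$ are uniformly integrable. By (13), any subsequential limit stochastically dominates the Gumbel law. Its mean is at most $\gamma$, which is the Gumbel mean, so the two laws coincide. Finally, $|1/\mu-\bar M|\le2$ and $\ln N/\bar M\to0$, so we may replace $1/\mu$ by $\bar M$. ∎

### F. Examples and Sharpness

We return to the original time scale, in which $1/\mu-2t_{\rm rel}\le\bar M\le1/\mu$.

**Corollary 1.** *With standard clocks and $N\to\infty$, we have $CT\sim\bar M\ln N$ if $t_{\rm rel}=o(N)$. The Gumbel limit of Theorem 2 holds if $t_{\rm rel}=o(N/\ln^2N)$.*

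*Proof.* The rates sum to $N$. Testing the form $A+B$ of Lemma 2 on the function equal to $1$ off the diagonal gives $\mu\le2/(N-1)$. Hence $\bar M\ge(N-1)/2-2t_{\rm rel}$, and Theorems 1 and 2 apply. ∎

This covers regular expanders, hypercubes and tori of any fixed dimension at least three.

On a vertex-transitive network, $\bar M$ can be read from the effective resistances $R_{xy}$ for the conductances $c_{xy}$. There, $\sum_zc_{xz}(R_{zy}-R_{xy})=-2/N$ for $x\ne y$. So the resistance between two walkers has drift $-4/N$, provided we give it the value $-R_e$ when they meet across an edge $e$.

If the graph is also edge-transitive and the clocks are standard, Foster's theorem [15] gives $R_e=(N-1)/N$. Optional stopping then yields
$$\bar M=\tfrac14\big(N\bar R+N-1\big),$$
where $\bar R$ is the mean resistance between distinct nodes. On the two-dimensional square torus, standard estimates give $\bar R\sim\pi^{-1}\ln N$ and $t_{\rm rel}=O(N)$. Theorem 1 therefore gives $CT\sim N^2\ln^2N/(4\pi)$ ticks.

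**Proposition 1.** *With standard clocks, the path satisfies $CT=O(\bar M)$. For infinitely many $N$, there is a graph on which $CT=\Omega(N^3\log N)$ ticks, matching the bound of [1].*

*Proof.* On the path, two walkers change order only by meeting. A walker that has visited both ends has therefore met all the others, and this takes expected time $O(N^2)$. A constant fraction of pairs start at distance at least $N/2$ and need time $\Omega(N^2)$ to meet. So $CT=O(\bar M)$.

For the second claim, take $k$ stars with $m\ge k\ge3$ leaves each, and join their centers into a clique. Clique edges have a rate $c\in[1/m,2/m]$, and leaf edges a rate $c'\ge1$. Testing $A+B$ on the indicator that the two walkers lie in different stars gives $\mu\le4kc/N\le8/m^2$.

Functions supported on the leaves of one star and summing to zero have eigenvalue $c'$. On their orthogonal complement, $L$ splits into $2\times2$ blocks with trace $(m+1)c'+\nu$ and determinant $\nu c'$. Here $\nu=0$ once, and $\nu=kc\le2$ otherwise. So every positive eigenvalue is at least $kc/(m+3)$, and $t_{\rm rel}\le2m^2/k$.

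Fix $k$ large and let $m\to\infty$. Theorem 1 gives $CT\ge\frac12\bar M\ln N=\Omega(N^2\log N)$, which is $\Omega(N^3\log N)$ ticks. ∎

**Proposition 2.** *With general symmetric rates, there are families of networks with $N\to\infty$, on which $\bar M/t_{\rm rel}$ stays bounded but exceeds any prescribed constant, and*
$$CT\le\bar M\ln N-\tfrac12\sqrt{\bar M\,t_{\rm rel}}\,\ln N .$$

*Proof.* Fix a small rational $\alpha$ and a set $U$ of $\alpha N$ nodes, with $N\ge\alpha^{-3}$. Give every pair rate $1/N$, and give pairs inside $U$ an additional rate $\omega$. Then $t_{\rm rel}=1$.

The set of walkers located in $U$ evolves in a way that does not depend on $\omega$. As $\omega\to\infty$ with $N$ fixed, $CT$ and $\bar M$ therefore converge to their values in the model where two walkers also meet as soon as both are in $U$. It suffices to prove the strict inequality in that model.

As $N\to\infty$, the number of walkers of a given pair that lie in $U$ moves $0\to1$ at rate $2\alpha$, $1\to0$ at rate $1-\alpha$, and $1\to2$ at rate $\alpha$. Solving for the hitting time of $2$ gives, for large $N$,
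$$\bar M=\frac1{2\alpha^2}+\frac1\alpha+O(1).$$

After it first leaves $U$, the tagged walker performs independent cycles. Cycle $i$ consists of a time $o_i\sim\mathrm{Exp}(\alpha)$ outside $U$, followed by a time $e_i\sim\mathrm{Exp}(1-\alpha)$ inside. To remain unmet, another walker must be outside $U$ throughout the second part. Given the tagged path, it survives the cycle with probability at most
$$\zeta_i=\big(1-\alpha(1-e^{-o_i})\big)\exp\big(-(\alpha-\alpha^3)e_i\big).$$
Expanding the logarithm gives $\mathbf E[-\ln\zeta_i]=2\alpha+\alpha^2/2+O(\alpha^3)$. The mean cycle length is $1/(\alpha(1-\alpha))$. By the union bound and the renewal theorem, for large $N$,
$$CT\le O(1/\alpha)+\frac1{\alpha(1-\alpha)}\sum_{j\ge0}\mathbf E\min(1,N\zeta_1\cdots\zeta_j)\le\Big(\frac1{2\alpha^2}+\frac3{8\alpha}+O(1)\Big)\ln N .$$
Thus $\bar M\ln N-CT\ge\big(\frac5{8\alpha}-O(1)\big)\ln N$. For small $\alpha$, this exceeds $\frac12\sqrt{\bar M}\ln N$. ∎

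## IV. Conclusions

Whenever relaxation is faster than meeting by a factor tending to infinity, one walker needs $(1+o(1))\bar M\ln N$ expected time to meet all the others. The dependence created by its own trajectory is at most of order $\sqrt{\bar M\,t_{\rm rel}}\,\ln N$ beyond the usual window $\bar M$, and for general rates this order is attained.

When $t_{\rm rel}$ is not small compared with $\bar M$, Theorem 1 gives only an upper bound. The path shows that the logarithm can then disappear. We have not characterized the networks on which it does.
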